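# First-Order Decomposition Trees Can Be Far from Optimal: Circuit Bounds from Treewidth and Factor Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order decomposition trees (FO-dtrees) bound the cost of lifted inference by their size and lifted width. We study how far the part of this bound that does not involve counting can be improved. We give a model with one parfactor, $k$ logical variables and ground treewidth 2, for which every liftable FO-dtree that names no individual object has ground width at least $k!$. Yet $O(k\log n)$ arithmetic operations compute its partition function on $n$ objects. This saving is an instance of a general theorem. Every factor graph of treewidth $w\ge 1$, with ranges of size at most $q\ge2$, has an arithmetic circuit of size $q^{O(w)}\sum_O(1+\log|O|)$ for its partition function, where $O$ runs over the orbits of factors under the automorphism group. For Boolean ranges this is optimal in the worst case, up to the constant in the exponent, even if subtraction and division are allowed. The bounds concern circuit size, not the time needed to find a circuit.

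## 1 Introduction

Exact inference can profit from two kinds of structure. Independence gives the classical bound $N\exp(O(w))$ for a model with $N$ factors and treewidth $w$ [4]. Symmetry allows lifted inference [13] to do the work for many objects at once. Taghipour, Davis and Blockeel [18] joined the two in the FO-dtree. They showed that a liftable FO-dtree with $n_T$ nodes and lifted width $(w_g,w_\#)$ supports inference at cost

$$O\big(n_T\cdot\log n\cdot\exp(w_g)\cdot n_\#^{\,w_\# r_\#}\big).\tag{$*$}$$

Here $n$ is the largest domain size. The last term pays for *counting* interchangeable variables. The others pay for *isomorphic decomposition*, which solves one subproblem and reuses the answer for its copies.

Their analysis compares lifted and ground inference on the same decomposition. However, an FO-dtree is itself symmetric, and the best ground decomposition need not be. Ideally, the width would stay close to the treewidth, and the number of subproblems close to the number of factors that differ up to symmetry. We ask whether both can be achieved at once.

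Earlier methods address parts of this question. Lifted belief propagation [10, 16] works on a compressed graph, but is in general exact only on trees. Sen et al. [15] share identical intermediate factors for a given elimination order. Holtzen et al. [9] give an exact method for arbitrary factor graphs that scales with the number of orbits of *assignments*, and leave the combination with independence to future work. Boundary profile decompositions [20] lower the exponent due to counting. In graph theory, DeVos and Mohar [5] show that large connected vertex-transitive graphs of small treewidth are ring-like, and Grohe et al. [7] describe the automorphism groups of graphs that exclude a minor. To our knowledge, no earlier bound combines the treewidth with the number of factor orbits.

This paper makes four contributions. First, we show that $(*)$ can be doubly exponential in the number of logical variables on a model of ground treewidth 2. Second, we prove that every factor graph of treewidth $w$, with $N$ factors in $s$ orbits, has a decomposition of width less than $8(w+1)$ with only $2^{O(w)}s(1+\log N)$ different subproblems. This is our main result. Third, we prove a worst-case lower bound of the same form for unrestricted arithmetic circuits. Fourth, we show that the constant 8 cannot be lowered below $3/2$.

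As in [18], we use only global structure, charge unit cost per arithmetic operation, and do not charge for finding the decomposition. We do not improve the counting term of $(*)$.

## 2 Background

We write *randvar* for random variable and *logvar* for logical variable. Logarithms written $\log$ have base 2.

### 2.1 Models and their symmetries

A factor graph is a finite set $F$ of factors over randvars with ranges of size at most $q\ge2$. Its treewidth is that of the graph joining the randvars that share a factor. We consider the partition function $Z$, the sum over all assignments of $\prod_{f\in F}f$. Any evidence is included among the factors. Table entries may be numbers or indeterminates.

An *automorphism* $g$ permutes the randvars and the factors, preserves ranges, and maps each factor to the factor obtained by renaming its randvars (cf. [3]). Let $\Gamma$ be the group of all automorphisms. The images $gX$ of a set $X\subseteq F$ are its *translates*. We measure the size of the model up to symmetry by

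$$\Phi=\sum_{O}\,(1+\log|O|),$$

where $O$ runs over the orbits of $\Gamma$ on $F$. Uniting orbits never increases this sum, because $a+b\le2ab$ for positive integers. So any subgroup of $\Gamma$ gives an upper bound on $\Phi$.

A *parfactor* is a factor over parametrized randvars (PRVs), and stands for all its groundings. We assume normal form: logvar domains are equal or disjoint, the constraints say exactly that logvars with the same domain differ, and no object of these domains is named. The groundings of one parfactor then lie in one orbit. With $s$ parfactors, at most $k$ logvars in each, and domains of size at most $n$, we get $\Phi\le s(1+k\log n)$.

### 2.2 Dtrees and FO-dtrees

A *dtree* is a rooted tree whose leaves are the factors. We identify a node with the set of factors below it. The *boundary* $\partial X$ of $X\subseteq F$ consists of the randvars that occur both in $X$ and outside $X$. The *cluster* of a non-leaf node is the union of the boundaries of its children, and the cluster of a leaf is its set of randvars. The *width* is the largest cluster size minus one. A model of treewidth $w$ has a binary dtree of width at most $w$ [4].

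An FO-dtree [18] abbreviates a dtree by means of *DPG nodes* (decomposition into partial groundings). A DPG node introduces $j$ representative objects, all of which occur in every leaf below it. Its only child stands for one copy per $j$-subset of the domain. That child has $j!$ children, obtained from each other by permuting the representative objects. We consider FO-dtrees that name no domain object, so that one tree serves for all domain sizes.

Such a tree is *liftable* if no PRV in a cluster has more than one logvar. Its *ground width* $w_g$ is the largest number of ground or representative randvars in a cluster. Its *counting width* $w_\#$ is zero when the clusters contain nothing else.

## 3 FO-dtrees can be far from optimal

For a permutation $\sigma$ of $\{1,\dots,k\}$, let $G_\sigma$ consist of the parfactor

$$\phi\big(R(\mathsf X_1,\dots,\mathsf X_k),\,R(\mathsf X_{\sigma(1)},\dots,\mathsf X_{\sigma(k)})\big),$$

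where $R$ is Boolean and the logvars take distinct values in a domain of size $n\ge k$.

**Theorem 1.** *Let $\sigma$ have order $L\ge3$. The grounding of $G_\sigma$ has treewidth 2, and $O(k\log n)$ arithmetic operations compute $Z$. However:*

1. *If $\sigma$ is the cyclic shift, every liftable FO-dtree for $G_\sigma$ that names no object has $w_g\ge k!$.*
2. *Every dtree for the grounding that is invariant under all permutations of the objects has a cluster of size at least $L$.*

*Proof sketch.* The grounding is a disjoint union of cycles of length $L$. For the cyclic shift, a topmost DPG node on fewer than $k$ logvars puts all of $R$ in a cluster, and one on all $k$ logvars creates a cluster of size $k!$. An invariant dtree that cuts a cycle once must cut it everywhere. The full proof is in Appendix A. $\Box$

By the first item, $(*)$ is at least $\exp(k!)$. The construction in the appendix of [18] ends with an ordinary dtree on the representative factors. This avoids the large cluster, but still has $k!$ leaves. The second item applies to every symmetric variant of FO-dtrees, and $L$ can be as large as $\exp((1+o(1))\sqrt{k\ln k})$ [12]. It uses the known fact that cycles have no narrow invariant decompositions (see, e.g., [6]). Both gaps require the arity $k$ to grow.

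## 4 Shared dtrees

Reusing a computation does not require a symmetric tree. It only requires that many nodes are translates of each other.

**Definition 1 (Shared dtree).** A *shared dtree* is a family of nonempty subsets of $F$ that contains $F$, is closed under $\Gamma$, and in which every member with at least two factors is the disjoint union of two members. We fix one such split per orbit, and define clusters and width as for dtrees. The *size* is the number of orbits of members.

A shared dtree of size $S$ and width $u$ computes $Z$ with $O(Sq^{u+1})$ additions and multiplications. To see this, let $m_X$ be the table over $\partial X$ obtained by multiplying the factors of $X$ and summing out their other randvars. It is computed from the tables of the two children in one pass over the assignments to the cluster. The table $m_{gX}$ is $m_X$ with its arguments renamed, so one table per orbit suffices. Finally, $m_F=Z$.

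**Example 1.** In a cycle of $L$ copies of a binary factor, arcs of equal length are translates. Following the binary digits of $L$, we pass from length $\ell$ to $2\ell$ or $\ell+1$, and reach the whole cycle in at most $2\log L$ steps. We call this *doubling*.

A general model can have many orbits, with cycles and parallel copies nested to any depth. The next theorem says that the nesting costs only a constant factor in width.

**Theorem 2.** *Every factor graph of treewidth at most $w$, where $w\ge1$, has a shared dtree of width less than $8(w+1)$ and size $2^{O(w)}\Phi$. Hence $Z$ has a circuit with $q^{O(w)}\Phi$ additions and multiplications.*

*Proof sketch.* We merge factors into larger and larger parts. The partition always stays invariant under $\Gamma$, and it keeps a decomposition whose width bound does not grow. A structure lemma shows that we can always continue with parts of three kinds: sets of $2^{O(w)}$ earlier parts, parts attached in parallel, and rings swept out by one automorphism. Each kind can be assembled with few subproblems, and the resulting decrease in $\Phi$ pays for them. The full proof is in Appendix B. $\Box$

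**Corollary 1.** *Consider a normal-form model with $s$ parfactors, at most $k$ logvars in each, and domains of size at most $n$. If its grounding has treewidth at most $w$, where $w\ge1$, then $Z$ has a circuit of size $q^{O(w)}\,s\,(1+k\log n)$.*

**Comparison to FO-dtrees.** An FO-dtree with $w_\#=0$ has at least $s$ leaves, and its $w_g$ exceeds the ground treewidth. Theorem 1 shows that $w_g$ can be factorially larger, and its proof shows the same for $n_T$. Corollary 1 replaces $n_T$ by about $sk$, and $w_g$ by a constant multiple of the treewidth.

## 5 Limits of further improvement

The dependence on the treewidth and on $\Phi$ must be multiplied, whatever arithmetic method is used.

**Theorem 3.** *For all $w\ge1$ and $n_1,\dots,n_s\ge4$, there is a Boolean parfactor model with ground treewidth $w$ and factor orbits of sizes $n_1,\dots,n_s$, such that every circuit over $+,-,\times,\div$ and complex constants that computes $Z$ from the table entries has $\Omega(2^w\Phi)$ gates.*

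*Proof sketch.* We choose a model whose derivatives yield $2^w-1$ independent high powers per orbit. We then apply the method of Baur and Strassen [2]. See Appendix C. $\Box$

This model has an FO-dtree with $O(s)$ nodes, $w_g=w+1$ and $w_\#=0$. Thus, as a function of $n_T$, $n$ and $w_g$ alone, the cost $n_T\cdot\log n\cdot2^{w_g}$ cannot be improved. The gain in Theorem 2 comes from changing the parameters.

Some loss in width is also necessary.

**Theorem 4.** *For $c\ge1$ and $L\ge6c$, there is a factor graph with $L$ factors in one orbit and treewidth at most $2c$, such that every shared dtree of width less than $3c-1$ has size at least $L/(6c)-1/2$.*

*Proof sketch.* In a ring of thickness $c$, separating three long arcs takes $3c$ randvars. A narrower decomposition can therefore only add a few factors at a time. See Appendix D. $\Box$

## 6 Conclusion

FO-dtrees apply isomorphic decomposition along logvars, and this restriction can raise the width from 2 to about $k!$. Without it, the same tool gives Boolean models circuits of size $2^{O(w)}\Phi$, and $\Omega(2^w\Phi)$ gates can be necessary. Three questions remain open: the best constant in the width, which lies between $3/2$ and 8; whether a good shared dtree can be found quickly from the parfactors; and whether a similar theorem holds with counting, where the ground treewidth is large.

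# Appendix

## A Proof of Theorem 1

View a tuple of distinct objects as an injection $a$ from $\{1,\dots,k\}$ to the domain. The ground factors are $f_a=\phi(R(a),R(a\sigma))$, and there are $N\le n^k$ of them. They form disjoint cycles $\{f_{a\sigma^i}\}_i$ of length $L$, so the treewidth is 2. With $M$ the $2\times2$ table of $\phi$, we have $Z=(\operatorname{tr}M^L)^{N/L}$. Repeated squaring evaluates this in $O(\log N)$ operations.

*Item 1.* Take a DPG node with no DPG ancestor, and let it introduce $j$ objects. Then $1\le j\le k$. Let $F_J$ be the set of ground factors in the copy for the $j$-set $J$. Since no object is named, $\pi F_J=F_{\pi J}$ for every permutation $\pi$ of the objects. These permutations are transitive on the factors, so the sets $F_J$ partition $F$. Moreover, $f_a\in F_J$ implies that all of $J$ occurs in $a$. Hence there is a fixed $j$-set $I$ of positions with $f_a\in F_{a(I)}$ for all $a$.

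If $j<k$, then $\sigma(I)\ne I$. The two factors $f_a$ and $f_{a\sigma}$ containing $R(a\sigma)$ then lie in different copies. So the cluster of the DPG node contains the whole $k$-logvar PRV, and the tree is not liftable.

If $j=k$, each copy has $k!$ factors and $k!$ children, so each child holds one factor. Each of the $k!$ randvars of the copy occurs in two children, and belongs to its cluster.

*Item 2.* Fix the cycle through $f_a$, and choose $\pi$ with $\pi a=a\sigma$. Then $\pi$ rotates the cycle by one step. It therefore fixes the lowest node containing the cycle, and permutes that node's children. Some randvar of the cycle occurs in two of these children. By applying powers of $\pi$, all $L$ do. $\Box$

## B Proof of Theorem 2

### B.1 Partitions and guides

Put $\beta=w+1$ and $\lambda(X)=|\partial X|$. Checking one randvar at a time gives the standard inequalities

$$\lambda(X\cap Y)+\lambda(X\cup Y)\le\lambda(X)+\lambda(Y),\qquad \lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y).\tag{1}$$

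We work with a partition $E$ of $F$ into *parts*. A set of parts is identified with its union, except that $|X|$ counts parts.

A *guide* for $E$ is a rooted binary tree with the parts as leaves, such that $\lambda\le\beta$ at non-leaf nodes and $\lambda\le2\beta$ at leaves. A guide need not be symmetric. A binary dtree of width at most $w$ is a guide for the partition into single factors.

A set $X$ of parts is *titanic* if, whenever it is split into three possibly empty sets of parts, one of them has $\lambda\ge\lambda(X)$. It remains titanic in any coarser partition in which it is a union of parts. This notion and the next lemma are adapted from Robertson and Seymour [14] and Hliněný and Oum [8]. Korhonen [11] makes a related use of well-linked sets.

**Lemma 1.** *If $E$ has a guide and $X$ is titanic, then the partition obtained by merging $X$ into one part has a guide. In particular, $\lambda(X)\le2\beta$.*

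*Proof.* Let $\ell=\lambda(X)$. If $\ell=0$, remove $X$ from all nodes and attach it under a new root. Assume $\ell>0$.

Call a node $Y$ *heavy* if $\lambda(X\cap Y)\ge\ell$, and *greedy* if $\lambda(X\setminus Y)<\ell$. By (1), a heavy node has $\lambda(Y\cup X)\le\lambda(Y)$, and a non-greedy node has $\lambda(Y\setminus X)\le\lambda(Y)$.

The set $X$ is not the union of two subsets with $\lambda<\ell$. Otherwise, by (1), one of their two differences would have $\lambda<\ell$, and $X$ would split into two disjoint such subsets. It follows that if $Y$ is greedy, then $Y$ and its ancestors are heavy, and no node disjoint from $Y$ is greedy.

The root is greedy. Let $Y$ be a lowest greedy node. If it is a leaf, put $Y_1=Y$. Otherwise, split $X$ into $X\setminus Y$ and its intersections with the two children of $Y$. This shows that some child $Y_1$ is heavy.

Add $X$ to $Y_1$ and its ancestors, and remove $X$ from all other nodes, none of which is greedy. Give $Y_1\cup X$ the children $X$ and $Y_1\setminus X$, and discard empty and repeated sets. No boundary has grown, so it remains to bound $\ell$.

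If $Y_1$ is a leaf, then it lies in $X$, so $Y_1\cup X=X$ and $\ell\le\lambda(Y_1)\le2\beta$. Otherwise $Y_1$ is heavy and not greedy, so

$$2\ell\le\lambda(X\cap Y_1)+\lambda(X\setminus Y_1)\le\ell+2\lambda(Y_1)\le\ell+2\beta.$$

The middle inequality holds because a randvar outside $\partial Y_1$ is counted at most once, and only if it lies in $\partial X$. $\Box$

**Connected sets.** A randvar is *inner* to $X$ if it occurs in $X$ and nowhere else. Join two parts of $X$ when they share a randvar inner to $X$. This defines the *components* of $X$, and $X$ is *connected* if it has exactly one. The first three facts below are immediate, and the fourth follows from the third.

- **(C1)** A component $C$ of $X$ is connected and has $\partial C\subseteq\partial X$. A connected subset of $X$ lies in one component.
- **(C2)** The union of two connected sets that share a part is connected.
- **(C3)** If $Y$ is connected and $X$ contains some but not all of its parts, then $\partial X$ contains a randvar inner to $Y$.
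- **(C4)** If $Y$ is connected, $\emptyset\ne X\subsetneq Y$, and every randvar of $\partial Y$ occurs in $X$, then $\lambda(X)>\lambda(Y)$.

**Two cited results.** Let $H$ be a finite connected vertex-transitive graph. Let $S$ be a nonempty set of at most half its vertices that induces a connected subgraph and has exactly $b$ neighbours outside $S$.

- **Babai–Szegedy** ([1]; see [5, Theorem 1.11]). We have $\operatorname{diam}(H)+1\ge|S|/b$.
- **DeVos–Mohar** [5, Theorem 1.9]. Suppose $\operatorname{diam}(H)\ge31(b+1)^2$ and $|S|>2b^3+b^2$. Then the vertices can be partitioned into *layers* of equal size at most $b/2$, arranged in a cycle, such that every automorphism of $H$ permutes the layers by a symmetry of that cycle. Moreover, $S$ lies in a union $Q$ of consecutive layers with $|Q\setminus S|\le b^3/2+b^2$.

### B.2 The structure lemma

For an integer $\kappa\ge0$, put

$$t=100^\kappa,\qquad d=200(\kappa+1)t,\qquad \rho=(\kappa+1)d^2.$$

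Let $\tau$ be the value of $\rho^8$ at $\kappa=3\beta$, so that $\tau=2^{O(w)}$. A set $U$ of parts is

- *small* if $|U|\le\tau$;
- *parallel* if all its parts have the same boundary;
- a *ring* if there are $g\in\Gamma$ with $gU=U$ and a nonempty $Y\subseteq U$ with $|Y|\le\tau$, such that all the sets $W_j=Y\cup gY\cup\dots\cup g^jY$ have $\lambda(W_j)\le2\beta$, and their union $W$ has $|U\setminus W|\le\tau$.

**Lemma 2.** *Let $E$ be a $\Gamma$-invariant partition with a guide and at least two parts. There is a strictly coarser $\Gamma$-invariant partition with a guide, each of whose parts is small, parallel or a ring when viewed as a set of parts of $E$.*

*Proof.* The proof uncrosses sets with their translates, as in the theory of connectivity of transitive graphs [5, 19].

A *block* is a nonempty set of parts that is equal to or disjoint from each of its translates. The set $E$ is a titanic block. Let $U$ be a smallest titanic block with at least two parts, and let $K$ be its stabilizer in $\Gamma$. By Lemma 1, merging the translates of $U$ one at a time leaves a partition with a guide. So we are done if $U$ is small, parallel or a ring. Assume it is neither small nor parallel. Automorphisms outside $K$ move $U$ off itself, so overlaps between subsets of $U$ and their translates involve only $K$.

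Let $\kappa\ge0$ be the least integer for which some $X\subseteq U$ satisfies

$$\lambda(X)\le\kappa,\qquad|X|\ge100^{\kappa+1},\qquad|U\setminus X|\ge100^{\kappa+1}.\tag{2}$$

Some non-leaf node of the guide contains between one third and two thirds of $U$. Its intersection with $U$ has $\lambda\le\beta+\lambda(U)\le3\beta$. Hence $\kappa$ exists and $\kappa\le3\beta$. We take $t,d,\rho$ for this $\kappa$, so $|U|>\rho^8$.

Call $X\subseteq U$ *large* if both $X$ and $U\setminus X$ have at least $t$ parts. By the minimality of $\kappa$, every large set has $\lambda\ge\kappa$. Call it *tight* if equality holds. For $X,Y\subseteq U$ with $\lambda(X),\lambda(Y)\le\kappa$, the inequalities (1) give

$$\begin{aligned}X\cap Y\text{ large}&\ \Rightarrow\ \lambda(X\cup Y)\le\kappa,\\ X\cup Y\text{ large}&\ \Rightarrow\ \lambda(X\cap Y)\le\kappa,\\ Y\setminus X\text{ large}&\ \Rightarrow\ \lambda(X\setminus Y)\le\kappa.\end{aligned}\tag{3}$$

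A tight set with at least $3t$ parts is titanic, since one of any three pieces is large. Thus $\kappa\le2\beta$ by Lemma 1, and by the choice of $U$,

$$\text{no tight set with at least }3t\text{ parts is a block.}\tag{4}$$

**Step 1: a tight set of bounded size.** Let $X$ satisfy (2). By (4), some translate $gX\ne X$ meets $X$. If $|X\setminus gX|\ge50t$, then $gX\setminus X$ is large, and we replace $X$ by $X\setminus gX$. Otherwise $X\cup gX$ is large, and we replace $X$ by $X\cap gX$. In both cases the new set is smaller, has at least $50t$ parts, and is tight by (3). Repeating this, we reach a tight $X$ with $50t\le|X|<100t$.

**Step 2: the case where all components of $X$ have fewer than $9t$ parts.** We show that merging these components and their translates proves the lemma.

Let $g\in K$, and let $X_1$ be the larger of $X\cap gX$ and $X\setminus gX$. It has at least $25t$ parts, and $\lambda(X_1)\le\kappa$ by (3). Suppose $X_1$ contains some but not all of a component $C$ of $X$. By (C3), some $v\in\partial X_1$ is inner to $C$. Randvars shared by different components also occur outside $X$, so

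$$\partial(X_1\setminus C)\subseteq\partial X_1\setminus\{v\}.$$

This is impossible, because $X_1\setminus C$ is large. Hence $X\cap gX$ is a union of components of $X$, and likewise of $gX$. By (C1), components of $X$ and $gX$ that meet are equal. So the components of all $\Gamma$-translates of $X$, together with the remaining single parts, form an invariant partition $E'$. All its parts are small.

The partition $E'$ is strictly coarser than $E$. Otherwise every part of $X$ has its boundary inside $\partial X$. Since $|X|>2^\kappa$, two parts then have the same boundary. Let $B$ consist of all parts of $U$ with that boundary. It is a block. It is also titanic, because every nonempty subset of $B$ has a boundary containing $\partial B$. So $B=U$, although $U$ is not parallel.

Next we show that $\kappa\le\beta$. Form four disjoint unions of components of $X$, each with at least $3t$ and fewer than $12t$ parts. Each is large, so by (C1) it is tight with boundary exactly $\partial X$. Merge each of the four by Lemma 1. In the resulting guide, a lowest node containing at least two of them contains exactly two. Its boundary includes $\partial X$, so $\kappa\le\beta$.

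To obtain a guide for $E'$, start again from $E$ and process the translates $gX$ in turn. Each is a titanic union of current parts. Merge it by Lemma 1, and then replace its leaf by any binary tree on its components. The new nodes have their boundaries inside $\partial(gX)$, so they have $\lambda\le\beta$. This settles the case.

From now on, $X$ has a component $A$ with $9t\le|A|<100t$. This set is connected and tight. We will show that $U$ is a ring. All translates below are under $K$.

**Step 3: two facts about overlaps.**

*Claim A. Let $X_1,X_2,X_3$ be connected tight sets, each with at least $3t$ parts, such that any two share fewer than $t$ parts. Then no part lies in all three.*

Let $X_i^\circ$ consist of the parts that lie in $X_i$ and in neither of the other two. These sets are large, so $\sum\lambda(X_i^\circ)\ge3\kappa=\sum\lambda(X_i)$. For a randvar $v$, let $p_v$ count the indices with $v\in\partial X_i^\circ$, and let $p'_v$ count those with $v\in\partial X_i$.

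We have $p_v\le p'_v$. Indeed, if $p_v\ge2$, then $v\in\partial X_i^\circ$ implies $v\in\partial X_i$. If $p_v=1$, then $v$ occurs in some $X_i^\circ$ and in a part that is outside $X_i$ or inside another $X_j$, so $p'_v\ge1$. Comparing the sums gives $p_v=p'_v$ for every $v$.

Suppose $I=X_1\cap X_2\cap X_3$ is nonempty. By (C3), some $v\in\partial I$ is inner to $X_1$. It occurs in $I$ and in a part outside $X_2$ or outside $X_3$, so $p'_v\ge1$. It does not occur in $X_2^\circ$ or $X_3^\circ$, so $p_v\le1$. If $p_v=1$, then $v$ occurs in $X_1^\circ$, and $p'_v=2$. In either case $p_v<p'_v$, a contradiction.

*Claim B. A connected tight set $Y$ has no three disjoint subsets $J_1,J_2,J_3$ with $|J_i|\ge t$ and $\lambda(Y\setminus J_i)\le\kappa$.*

Otherwise $\sum\lambda(J_i)\ge3\kappa\ge\sum\lambda(Y\setminus J_i)$. A randvar outside $\partial Y$ contributes equally to the two sums. A randvar in $\partial Y$ contributes 3 to the right sum, unless all its occurrences in $Y$ lie in one $J_i$. In that case it contributes 1 on the left and 2 on the right. So equality holds throughout, every randvar of $\partial Y$ occurs in all three $J_i$, and $\lambda(J_1)=\kappa$. This contradicts (C4).

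**Step 4: growth.** Let $Y$ be connected and tight, with $|Y|\ge9t$. We claim that some translate $gY\ne Y$ shares at least $t$ parts with $Y$.

Suppose not. By Claim A, the overlaps of $Y$ with its other translates are pairwise disjoint. By (3), removing any collection of these translates from $Y$, one at a time, keeps $\lambda\le\kappa$. If the overlaps had at least $6t$ parts in total, we could group them into three disjoint sets of at least $t$ parts each, contrary to Claim B. So more than $3t$ parts of $Y$ lie in no other translate. These parts form a tight block, contrary to (4).

Start with $A$, and replace $Y$ by $Y\cup gY$ as long as $Y$ is large. By (3) and (C2), this gives a strictly increasing *growth sequence* of connected sets with $\lambda\le\kappa$. Its last member misses fewer than $t$ parts of $U$.

Call the translates of $A$ *tiles*. By induction, each set in the growth sequence is the union of a family of tiles whose intersection graph is connected. The last such family covers more than half of $U$, so it meets each of its own translates. Hence the intersection graph of all tiles is connected.

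**Step 5: the tiles through a part cover few parts.** Let $\mathcal N(e)$ be the union of the tiles containing the part $e$. We claim that $|\mathcal N(e)|\le d$.

Fix a tile $A_0$, and call a tile *close* to $A_0$ if they share at least $t$ parts. By (3) and (C2), any union of $A_0$ with close tiles is connected and has $\lambda\le\kappa$. Suppose the close tiles cover more than $(\kappa+1)|A|$ parts. Adding them one at a time gives such a union $B$ with

$$(\kappa+1)|A|<|B|\le(\kappa+2)|A|.$$

This $B$ is tight. For each $v\in\partial B$, pick one of the added tiles, or $A_0$, in which $v$ occurs. The union of $A_0$ with these at most $\kappa$ tiles is a proper subset of $B$ that violates (C4).

So the tiles close to a given tile cover at most $(\kappa+1)|A|$ parts. Now take a maximal family of tiles through $e$ in which no two are close. By Claim A it has at most two members, and every tile through $e$ is close to one of them. Thus $|\mathcal N(e)|\le2(\kappa+1)|A|\le d$.

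**Step 6: a rotation.** Let $O$ be a $K$-orbit of parts that meets $A$, and hence every tile. Define a graph $H$ on $O$ by joining distinct $e,e'$ when $\mathcal N(e)$ meets $\mathcal N(e')$. The group $K$ acts transitively on $H$, and $H$ is connected by Step 4.

Let $Y$ be in the growth sequence, and put $S=Y\cap O$. By Step 4, $S$ induces a connected subgraph of $H$. By Step 5, $|Y|\le d|S|$. For the last $Y$, this gives $|O|\ge(|U|-t)/d>\rho^7$.

We bound the number $b$ of neighbours of $S$ outside $S$. For each $v\in\partial Y$, fix a part $e_v$ in which $v$ occurs. Let $e\in S$ be adjacent to $e'\notin S$. Some tile through $e$ and some tile through $e'$ share a part $e''$. One of these two tiles has parts both inside and outside $Y$. By (C3), some $v\in\partial Y$ is inner to that tile, so the tile contains $e_v$. Hence $e''\in\mathcal N(e_v)$ and $e'\in\mathcal N(e'')$. This gives $b\le\kappa d^2<\rho$.

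Along the growth sequence, $|S|$ starts below $\rho^4$ and at most doubles at each step. Choose $Y$ with $\rho^4\le|S|<2\rho^4$. Then $|S|\le|O|/2$ and $|Y|\le\rho^5$. By Babai–Szegedy,

$$\operatorname{diam}(H)\ge\rho^3-1\ge31(b+1)^2.$$

Also $|S|>2b^3+b^2$, so DeVos–Mohar applies. There are at least $2|O|/b$ layers, and $K$ acts transitively on their cycle. The rotations in this action have at most two orbits, so some $g\in K$ rotates the layers by one or two positions. Then $|Q\setminus gQ|\le b$, and

$$|Y\cap gY|\ge|S\cap gS|\ge\rho^4-b-2(b^3/2+b^2)\ge t.$$

Put $W_j=Y\cup\dots\cup g^jY$. Each set $W_j\cap g^{j+1}Y$ has between $t$ and $|Y|$ parts, and is therefore large. By (3) and (C2), all $W_j$ are connected and have $\lambda(W_j)\le\kappa\le2\beta$. Their union $W$ meets at least half of the layers, so

$$|W|\ge|O|/b>\rho^6\ge(\kappa+1)|Y|\ge|W_\kappa|.$$

Suppose $W$ is large, and hence tight. Since $gW=W$, the automorphism $g$ permutes the $\kappa$ randvars of $\partial W$. Each of them has period at most $\kappa$ under $g$, so it already occurs in $W_\kappa$. This contradicts (C4). Therefore $|U\setminus W|<t$, and $U$ is a ring. $\Box$

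### B.3 Assembling the new parts

A *join* forms the disjoint union of two sets, each of which is a part of $E$ or a translate of a set already formed. For a block $U$, put $\varphi(U)=\sum_\Omega(1+\log|\Omega|)$, where $\Omega$ runs over the orbits of its stabilizer $K$ on its parts. Note that $\varphi(U)\ge1+\log|U|$.

**Lemma 3.** *Let $E$ be invariant and have a guide. Let $U$ be a block with $\lambda(U)\le2\beta$ that is small, parallel or a ring. Then $U$ can be formed by $2^{O(w)}\varphi(U)$ joins, each producing a set with $\lambda\le5\beta$.*

*Proof.* Any nonempty set $B$ with $\lambda(B)\le4\beta$ can be formed *directly* by $|B|-1$ joins. We use its intersections with the nodes of the guide. Those with at least two parts have $\lambda\le5\beta$ by (1). This handles small $U$.

*Rings.* The sets $W_j$ increase strictly until they reach $W$, so there are fewer than $|U|$ steps. We have $W_j\setminus W_{j-1}=g^jY_j$, where

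$$Y_j=Y\setminus(g^{-1}Y\cup\dots\cup g^{-j}Y).$$

The sets $Y_j$ decrease. So the steps fall into at most $\tau$ intervals $i<j\le i'$, on each of which $Y_j$ is a constant set $Y_*$. For $i\le j<j'\le i'$,

$$W_{j'}\setminus W_j=g^j\big(gY_*\cup\dots\cup g^{j'-j}Y_*\big).$$

This set has $\lambda\le4\beta$, and its orbit depends only on $j'-j$. We form the set with $j'-j=1$ directly, reach $W_{i'}\setminus W_i$ by doubling, and join it to $W_i$. We also form $W_0=Y$ and, if nonempty, $U\setminus W$ directly. The total is $O(\tau(\tau+\log|U|))$ joins.

*Parallel sets.* Let $D$ be the common boundary, so $|D|\le2\beta$. Every subset of $U$ has its boundary inside $D$, and $K$ permutes $D$. We form each orbit $KP$ of parts separately, and then join the orbits.

Put $K_0=K$. Suppose $K_i$ moves some $v\in D$. Let $\Lambda$ be the stabilizer of $P$ in $K_i$, let $\Delta=\Lambda v$, and let $\Lambda'$ be the setwise stabilizer of $\Delta$ in $K_i$. Since $\Lambda\subseteq\Lambda'$, the set $K_iP$ is a disjoint union of $[K_i:\Lambda']\le2^{|D|}$ translates of $\Lambda'P$.

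Let $K_{i+1}$ be the stabilizer of $v$ in $\Lambda'$. As $\Lambda$ is transitive on $\Delta$, we have $\Lambda'=K_{i+1}\Lambda$, and so $\Lambda'P=K_{i+1}P$. Thus at most $2^{|D|}$ joins form $K_iP$ from $K_{i+1}P$. After at most $|D|$ such reductions, $K_i$ fixes $D$ pointwise.

For this last $K_i$, take $h\in K_i$ with $hP\ne P$. Act by $h$ on the factors and inner randvars of $P$, by $h^{-1}$ on those of $hP$, and trivially elsewhere. This is an automorphism, because $h$ fixes $D$ pointwise. These swaps generate all permutations of the parts in $K_iP$. Since $\Gamma$ is the full automorphism group, subsets of $K_iP$ of equal size are translates, and doubling forms $K_iP$.

Altogether, each orbit $\Omega$ costs at most $2\log|\Omega|+|D|2^{|D|}+1$ joins. $\Box$

### B.4 Completing the proof

Start with the partition into single factors, and apply Lemma 2 until one part remains. In each round, form one representative of each orbit of new parts by Lemma 3. This is allowed because a part of an invariant partition with a guide is a block with $\lambda\le2\beta$. The single factors, the sets formed and all their translates make up a shared dtree.

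For its size, let $\Phi(E)=\sum(1+\log|O|)$ over the $\Gamma$-orbits $O$ of parts of $E$. Suppose a new part $U$, with $|U|\ge2$, has $c$ translates, and its stabilizer has orbits of sizes $n_1,\dots,n_r$ on it. The round replaces orbits of sizes $cn_1,\dots,cn_r$ by one orbit of size $c$. This lowers $\Phi(E)$ by at least

$$\varphi(U)-1\ge\varphi(U)/2.$$

Initially $\Phi(E)=\Phi$, so the values $\varphi(U)$ sum to at most $2\Phi$. The size is therefore $2^{O(w)}\Phi$.

For its width, consider a split $X=X_1\cup X_2$. Each randvar of the cluster lies in at least two of $\partial X$, $\partial X_1$ and $\partial X_2$. So the cluster has at most $15\beta/2<8(w+1)$ randvars. A single factor has at most $w+1$ randvars. $\Box$

## C Proof of Theorem 3

We use two classical results, both of which count multiplications and divisions over $\mathbb C$.

- If $m$ operations compute a rational function, then $3m$ operations compute it together with all its first partial derivatives [2].
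- Computing a tuple of rational functions takes at least $\log\delta$ operations, where $\delta$ is the degree of the closure of its graph [17]. By Bézout's inequality, $\delta$ is at least the number of isolated points in any intersection of that closure with an affine subspace.

For $i=1,\dots,s$, take the parfactor $\phi_i(A_{i1},\dots,A_{iw},P_i(\mathsf X_i))$, where $\mathsf X_i$ has its own domain of size $n_i$. All randvars are Boolean, and all table entries are distinct indeterminates. The treewidth is $w$, and the orbits have sizes $n_1,\dots,n_s$. For $a\in\{0,1\}^w$, put $x_{ia}=\phi_i(a,0)+\phi_i(a,1)$. Then

$$Z=\prod_{i}\sum_a x_{ia}^{\,n_i},\qquad \frac{\partial Z/\partial\phi_i(a,0)}{\partial Z/\partial\phi_i(\mathbf 0,0)}=\Big(\frac{x_{ia}}{x_{i\mathbf 0}}\Big)^{n_i-1}.$$

If $m$ multiplications and divisions compute $Z$, then $3m+s(2^w-1)$ compute all these ratios for $a\ne\mathbf 0$. Intersect their graph with the affine subspace on which every $\phi_i(a,1)$ is 0, every $\phi_i(\mathbf 0,0)$ is 1, and every output is 1. The remaining entries must be $(n_i-1)$-th roots of unity, so there are exactly $\prod_i(n_i-1)^{2^w-1}$ points. Since $n_i\ge4$,

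$$m\ \ge\ \frac{2^w-1}{3}\sum_i\big(\log(n_i-1)-1\big)=\Omega(2^w\Phi).\qquad\Box$$

## D Proof of Theorem 4

Take the factors $f_i=\phi(V_i,\dots,V_{i+c})$, with indices modulo $L$. They form one orbit. Deleting $c$ consecutive randvars leaves a graph of treewidth at most $c$, so the treewidth is at most $2c$.

Consider a split $X=X_1\cup X_2$ whose cluster has fewer than $3c$ randvars, and put $X_3=F\setminus X$. Every randvar outside the cluster is inner to one of the three sets. Randvars inner to different sets share no factor, so at least $c$ randvars lie between them in each direction.

If all three sets had inner randvars, a walk around the ring would pass from one set to another at least three times, and would meet at least $3c$ cluster randvars. So one of the sets has all its randvars in the cluster. As $f_i$ contains $V_i$, this set has fewer than $3c$ factors. In particular, if $|X|\le L-3c$, then the smaller child of $X$ has fewer than $3c$ factors.

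Now descend from $F$, always taking the larger child. The first set of size at most $L-3c$ has size greater than $(L-3c)/2$. From there, each step removes fewer than $3c$ factors. We therefore meet at least $(L-3c)/(6c)$ different sizes, and sets of different sizes lie in different orbits. $\Box$

## References

[1] L. Babai and M. Szegedy. Local expansion of symmetrical graphs. *Combinatorics, Probability and Computing*, 1, 1992.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

[3] H. H. Bui, T. N. Huynh and S. Riedel. Automorphism groups of graphical models and lifted variational inference. In *UAI*, 2013.

[4] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

[5] M. DeVos and B. Mohar. Small separations in vertex transitive graphs. arXiv:1110.4885, 2011.

[6] M. Elberfeld and P. Schweitzer. Canonizing graphs of bounded tree width in logspace. *ACM Transactions on Computation Theory*, 9, 2017.

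[7] M. Grohe, P. Schweitzer and D. Wiebking. Automorphism groups of graphs of bounded Hadwiger number. arXiv:2012.14300, 2020.

[8] P. Hliněný and S. Oum. Finding branch-decompositions and rank-decompositions. *SIAM Journal on Computing*, 38, 2008.

[9] S. Holtzen, T. Millstein and G. Van den Broeck. Generating and sampling orbits for lifted probabilistic inference. In *UAI*, 2019.

[10] K. Kersting, B. Ahmadi and S. Natarajan. Counting belief propagation. In *UAI*, 2009.

[11] T. Korhonen. Dynamic treewidth in logarithmic time. In *FOCS*, 2025.

[12] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 5, 1903.

[13] D. Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[14] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52, 1991.

[15] P. Sen, A. Deshpande and L. Getoor. Exploiting shared correlations in probabilistic databases. *Proceedings of the VLDB Endowment*, 1, 2008.

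[16] P. Singla and P. Domingos. Lifted first-order belief propagation. In *AAAI*, 2008.

[17] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 20, 1973.

[18] N. Taghipour, J. Davis and H. Blockeel. First-order decomposition trees. In *NIPS*, 2013. arXiv:1306.0751.

[19] M. E. Watkins. Connectivity of transitive graphs. *Journal of Combinatorial Theory*, 8, 1970.

[20] Scaling exact lifted inference with boundary profile decompositions. arXiv:2612.16720, 2026.
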